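\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}

\title{On the differential transcendence of three or more coupled processors and weighted fair orbit queues with generic parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ queues that share a server in proportion to given weights. With Poisson arrivals and exponential service times, the two-queue system is solved by integrals of algebraic functions. We prove that there is no general solution of this kind for $N\geq3$. The generating function of each stationary queue length satisfies no algebraic differential equation. This holds for all stable rates and almost all weights, and also for all weights and service rates and almost all stable arrival rates. For almost all stable arrival rates, the mean length of a queue has the same property as a function of its weight. For almost all parameters, these conclusions carry over to the exponential retrial system with weighted fair orbits, observed at departure epochs. With structured batch arrivals or general service times, two orbits already suffice: assuming exponential moments and the irrationality of an explicit angle, we prove that the power series of the mean orbit length in the weight is differentially transcendental for all but countably many stable arrival rates.\\
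\textbf{Keywords} Coupled processors, Weighted fair orbit queues, Generalized processor sharing, Differential transcendence, Heavy traffic.
\end{abstract}

\section{Introduction}
In this paper we ask whether the exact solution of two weighted fair queues has an analogue for three or more. Each queue carries a weight, and the capacity of a single server is divided among the non-empty queues in proportion to their weights. With Poisson arrivals and exponential service times, this is the work-conserving \emph{coupled processor} model, or Markovian generalized processor sharing (GPS).

Dimitriou \cite{dim18} studies a retrial version with two orbits, in which the weights act on the retransmission rates and a batch may contain jobs of both types. He expands the stationary probability generating function (pgf) in powers of the weight. He also proposes to treat more than two orbits in this way, since boundary value methods are not available there. It is natural to ask whether this reflects a lack of technique or a lack of formulas.

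To make the question precise, call an analytic function $f$ \emph{differentially algebraic} (DA) if $P(x,f,f',\dots,f^{(n)})=0$ for some nonzero polynomial $P$, and \emph{differentially transcendental} otherwise. Elementary and elliptic functions are DA, as are Bessel and hypergeometric functions with fixed indices. So are integrals, of any dimension, of algebraic functions over semialgebraic domains. The class is closed under arithmetic operations, composition, inversion and taking primitives. Differential transcendence therefore excludes every finite formula built from these ingredients.

\paragraph{Applications}
GPS is the usual idealization of weighted fair scheduling in packet networks, and weighted fair orbits model relay nodes that adapt their retransmission rates to each other \cite{dim17,dim18}. In both settings the weights are design parameters. We thus study the mean queue length as a function of the weight, as well as the queue-length distribution.

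\paragraph{Contribution and related work}
Two coupled processors were solved by Fayolle and Iasnogorodski \cite{fi}; see also \cite{kmm,cb}, and \cite{dim17} for two coupled orbits. Cohen \cite{coh} studied the functional equation of three coupled processors, but no comparable solution has been found. Power series methods were developed in the load \cite{hkr} and, for two queues, in the weight \cite{wlb,dim18}. We prove the following.
\begin{enumerate}
\item For $N\geq3$ coupled processors with \emph{any} stable rates, and almost all weights, the pgf of every queue length is differentially transcendental (Theorem \ref{t1}).
\item The same holds for \emph{any} weights and service rates, for instance equal ones, and almost all stable arrival rates. For almost all stable arrival rates, the mean length of a queue is a differentially transcendental function of its weight (Theorem \ref{t2}).
\item In the two-orbit model of \cite{dim18} with exponential moments, the mean orbit length at departure epochs is a differentially transcendental function of the weight, for all but countably many stable arrival rates, provided that a certain correlation angle is not a rational multiple of $\pi$ (Theorem \ref{t3}).
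\end{enumerate}
To our knowledge these are the first results of this kind for coupled processors. They do not exclude infinite series, or integrals more general than those described above. Being generic statements, they also leave the fully symmetric system undecided.

The closest earlier results are two-dimensional. Dreyfus, Hardouin, Roques and Singer \cite{dhrs} prove differential transcendence for most nonsingular small-step walks in the quadrant with an infinite group. Bousquet-M\'elou et al.\ \cite{bm} classify the stationary Laplace transforms of semimartingale reflected Brownian motion in a wedge. In our model the interior dynamics is a simple walk, whose group is finite for every $N$, so the obstruction has to come from the boundary. It does so because the busy periods of a third queue act on the other two as a source of structured batches.

We use this observation in two ways. When the third queue has priority, it leads to a kernel of degree three in each variable. We move solutions of a hypothetical differential equation along closed chains of zeros of this kernel, and obtain more solutions than a lemma of Hurwitz \cite{hur} allows. Such chains underlie the orbits of walks with large steps \cite{bbm,bh}. In heavy traffic, the same observation produces a correlation between the first two queues. The limit corresponds to the GPS diffusion of \cite{rr}, which lies outside the semimartingale range of \cite{bm}; see \cite{kn,mor} for two queues with independent inputs. There we follow the strategy of \cite{dhrs,bm}: uniformize the kernel and study a difference equation.

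Section \ref{model} describes the models. Theorem \ref{t1} is proved in Section \ref{three}. Section \ref{ht} solves the heavy-traffic boundary value problem, which is used in Section \ref{perf} to prove Theorems \ref{t2} and \ref{t3}. Section \ref{spec} discusses special cases, and Appendix \ref{app} contains two analyticity proofs.

\section{The model}\label{model}
We first describe the retrial system with $N$ orbits. Batches arrive in a Poisson stream of rate $\lambda$. The numbers of jobs of the various types in a batch have pgf $G(z)$, $z=(z_1,\dots,z_N)$, with $G(0)=0$ and means $\bar g_k>0$.
\begin{enumerate}
\item If the server is busy, all jobs of the batch join their orbits. Otherwise one of them, chosen by a fixed and possibly random rule, enters service. The others join their orbits, and $\ell(z)$ is their pgf.
\item If $E$ is the set of non-empty orbits, orbit $k\in E$ retries at rate $\mu_k^*\phi_k/\sum_{j\in E}\phi_j$. The model of \cite{dim18} has $N=2$ and $\phi=(\xi,1-\xi)$.
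\item Service times are independent copies of $S$, with mean $\bar b>0$ and Laplace transform $b^*$. Both $S$ and the batch size have a finite exponential moment.
\end{enumerate}

At departure epochs the orbit lengths form a Markov chain of the following type. From $n\neq0$, an index $k$ is selected with probability
\[
q_k(n)=\frac{w_k\mathbf 1_{\{n_k>0\}}}{\sum_jw_j\mathbf 1_{\{n_j>0\}}},
\]
and the chain moves to $n-e_k+A_k$. From $0$ it moves to $A_0$. The vectors $A_k\in\mathbb N^N$ are drawn independently at each step, with pgfs $a_k$. Indeed, the race between the next arrival and the retrials gives $w_k=\phi_k(\lambda+\mu_k^*)$ and
\begin{equation}\label{ak}
a_0=\ell\,b^*(\lambda-\lambda G),\qquad a_k=\frac{\mu_k^*+\lambda z_k\ell}{\lambda+\mu_k^*}\,b^*(\lambda-\lambda G).
\end{equation}
Let $M$ be the matrix with rows $\E A_1,\dots,\E A_N$. We call such a chain \emph{stable} if $M$ has spectral radius less than one, or equivalently $Mv<v$ for some $v>0$. Denote by $Q$ its stationary state, by $\Pi(z)$ the pgf of $Q$, and put $\pi_0=P(Q=0)$ and $\Pi_k(z)=\E[q_k(Q)z^Q;Q\neq0]$. Then $\Pi=\pi_0+\sum_k\Pi_k$, and the balance equations read
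\begin{equation}\label{bal}
\sum_{k=1}^ND_k\Pi_k+D_0\pi_0=0,\qquad D_k=\frac{a_k}{z_k}-1,\quad D_0=a_0-1.
\end{equation}

In the \emph{coupled processor model}, queue $k$ has Poisson arrivals of rate $\lambda_k$ and is served at rate $\nu_kq_k(n)$. Put
\[
\rho_k=\lambda_k/\nu_k,\qquad t_k=\nu_k(z_k^{-1}-1),\qquad s=\sum_k\lambda_k(1-z_k).
\]
Uniformized at a large rate $u$, this is a chain of the above type with $D_k=(t_k-s)/u$ and $D_0=-s/u$. Taking $v_k=1/\nu_k$ shows that it is stable exactly when $\sum_k\rho_k<1$. Equation (\ref{bal}) becomes
\begin{equation}\label{cp}
\sum_k(t_k-s)\Pi_k=s\pi_0 .
\end{equation}
In particular,
\begin{equation}\label{marg}
\Pi_k(z)=\rho_kz_k\Pi(z)\quad\text{if $z_j=1$ for all $j\neq k$},\qquad \pi_0=1-\sum_k\rho_k.
\end{equation}

For the retrial system with single arrivals and exponential service of rate $\mu$, (\ref{ak}) gives $D_k=(t_k-s)/(\mu+s)$ and $D_0=-s/(\mu+s)$, where
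\begin{equation}\label{dict}
\nu_k=\frac{\mu\mu_k^*}{\lambda+\mu_k^*},\qquad w_k=\phi_k(\lambda+\mu_k^*).
\end{equation}
Its balance equation is again (\ref{cp}). Hence its law at departure epochs is the stationary law of the coupled processors with parameters (\ref{dict}).

\begin{lemma}\label{an}
Consider a stable chain from either model, allowing $q(n)$ to be any probability vector on the support of $n$ that depends only on this support. The stationary law exists and is unique. For some $\eta>0$ it belongs to $\ell^1(\mathbb N^N,e^{\eta v\cdot n})$. As an element of this space, it depends analytically on the numbers $q_k(n)$ and on the arrival rates, in a complex neighbourhood of their given values.
\end{lemma}

The proof is in Appendix \ref{app}. It covers strict priorities, and coupled processors in which some $\lambda_k$ vanish.

Let $\mathcal D_L$ be the class of analytic functions $f(x)$ for which the monomials of degree at most $L$ in $x,f,\dots,f^{(L)}$ are linearly dependent over $\C$. Thus $f$ is DA if and only if it lies in some $\mathcal D_L$. Each $\mathcal D_L$ is invariant under invertible affine changes of $x$ and of $f$. ``Almost all'' will refer to Lebesgue measure.

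\begin{lemma}\label{cl}
(i) $\mathcal D_L$ is closed under convergence of the Taylor coefficients at a point.

(ii) Let the Taylor coefficients of $f_t$ at a point be analytic in $t$ on a connected open subset of $\mathbb R^j$. Then either all $f_t$ lie in a single $\mathcal D_L$, or $\{t:f_t\text{ is DA}\}$ is a countable union of proper analytic subsets. Such a union has measure zero, and it is countable if $j=1$.
\end{lemma}
\begin{proof}
Finitely many power series are linearly dependent if and only if all maximal minors of their coefficient matrix vanish. So $\mathcal D_L$ is defined by polynomial equations in the Taylor coefficients of $f$, and both statements follow.
\end{proof}

\section{The case of three or more queues}\label{three}
We begin by eliminating the third queue from (\ref{cp}). Let $N=3$. We allow $w_3=\infty$, which means that queue 3 has preemptive priority. Write
\[
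x=z_1,\quad y=z_2,\quad p=p_1=\frac{w_1}{w_1+w_2},\quad p_2=1-p,\quad c_3=\lambda_3\nu_3,\quad\Lambda=\lambda_1+\lambda_2+\lambda_3+\nu_3 .
\]
For $|x|,|y|\leq1$, the equation
\begin{equation}\label{T}
T+c_3/T=\Lambda-\lambda_1x-\lambda_2y
\end{equation}
has a root with $|T|\geq\nu_3$, namely the one for which $\nu_3/T$ is the M/M/1 busy period transform at $\lambda_1(1-x)+\lambda_2(1-y)$. Since $\nu_3>\sqrt{c_3}$, it is the only root with $|T|>\sqrt{c_3}$. Put $\psi=T-\nu_3$ and $z_3=\nu_3/T$. Then $t_3=s=\psi$, and (\ref{cp}) becomes
\begin{equation}\label{red0}
(t_1-\psi)\Pi_1+(t_2-\psi)\Pi_2=\psi\pi_0 .
\end{equation}
Let $B_1(x,z_3)=\Pi_1(x,0,z_3)$ and $B_2(y,z_3)=\Pi_2(0,y,z_3)$. Whenever queues 1 and 2 are both non-empty, $p_2q_1=p_1q_2$. Therefore
\begin{equation}\label{B}
p_2\Pi_1-p_1\Pi_2=p_2B_1-p_1B_2,
\end{equation}
and (\ref{red0}) can be written as
\begin{equation}\label{red}
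K\cdot(\Pi_1+\Pi_2)+(t_1-t_2)(p_2B_1-p_1B_2)=\psi\pi_0,\qquad K=p_1t_1+p_2t_2-\psi .
\end{equation}

\subsection{Main result}
\begin{theorem}\label{t1}
Consider $N\geq3$ coupled processors with any positive rates such that $\sum_k\rho_k<1$. For almost all $w\in(0,\infty)^N$, each of the functions $\E z^{Q_k}$, $k=1,\dots,N$, is differentially transcendental.
\end{theorem}

By (\ref{dict}), the same statement holds for the exponential retrial system with single arrivals, for all stable rates and almost all $\phi$. The theorem rests on the following proposition, which is proved in the next two subsections.

\begin{proposition}\label{prio}
Consider a stable system with $N=3$ and $w_3=\infty$, and assume that $\nu_1\neq\nu_2$ or $\nu_1=\nu_2=\nu_3$. For all sufficiently small $p>0$, $\E z^{Q_1}$ is differentially transcendental.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t1}]
Give the label 1 to the queue under study. If some queue has a different service rate, give it the label 2. The first three queues then satisfy the hypothesis of Proposition \ref{prio}, and we fix $p$ as in that proposition.

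If the theorem fails for queue 1, then by Lemmas \ref{an} and \ref{cl} there is an $L$ such that $\E z^{Q_1}\in\mathcal D_L$ for all $w$. Take $w=(p,1-p,t,t^{-1},\dots,t^{-1})$ and let $t\to\infty$. The numbers $q_k(n)$ converge, and in the limit the first three queues form the system of Proposition \ref{prio}. By the same two lemmas its marginal pgf lies in $\mathcal D_L$, a contradiction.
\end{proof}

\subsection{Analysis of the kernel}
Let $w_3=\infty$, so that $\Pi_1,\Pi_2,B_1,B_2$ do not depend on $z_3$. Put $F_k=B_k/(p_k\pi_0)$ for $k=1,2$. These functions are analytic in the unit disc. At $y=1$, equations (\ref{marg}), (\ref{red0}) and (\ref{B}) express $F_1(x)$ as an affine function of $\E x^{Q_1}$ with algebraic coefficients. It is therefore enough to prove that $F_1$ is not DA.

For $k=1,2$ put $m_k=p_k\nu_k$ and $c_k=\lambda_km_k$, and let
\[
m=m_1+m_2,\quad C=\nu_3-m,\quad\tau=p_1p_2(\nu_1-\nu_2),\quad X=m_1/x,\quad Y=m_2/y .
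\]
The equation $K=0$ says that $T=X+Y+C$. Together with (\ref{T}), this defines the curve
\begin{equation}\label{curve}
\frac{c_1}{X}+\frac{c_2}{Y}+\frac{c_3}{T}+T=\Lambda,\qquad T=X+Y+C .
\end{equation}
Its polynomial $\mathcal P=(c_1Y+c_2X)T+XY(T^2-\Lambda T+c_3)$ is cubic in $X$ and in $Y$. At points of the curve with $|x|,|y|<1$ and $|T|>\sqrt{c_3}$, equation (\ref{red}) gives
\begin{equation}\label{FF}
F_1(x)-F_2(y)=h,\qquad h=\frac{X+Y-m}{p_2X-p_1Y-\tau}.
\end{equation}

\begin{lemma}\label{irr}
For all sufficiently small $p>0$, $\mathcal P$ is irreducible. It is also irreducible as a cubic in $Y$ over $\mathcal K_1=\C(x,F_1,F_1',\dots)$, and as a cubic in $X$ over $\mathcal K_2=\C(y,F_2,F_2',\dots)$. Moreover, (\ref{FF}) holds on a non-empty open part of the curve.
\end{lemma}
\begin{proof}
At $p=0$ we have $\mathcal P/X=c_2T+Y(T^2-\Lambda T+c_3)$. In the coordinates $(T,Y)$ this polynomial is linear in $Y$ with coprime coefficients, so it is irreducible. Its three roots $Y(X)$ are therefore permuted transitively by finitely many loops that avoid $0$ and the zeros of the discriminant. For small $p$ these loops lie in $|X|>m_1$ and induce the same permutations.

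Thus the cubic in $Y$ is irreducible over the field of meromorphic functions on $|x|<1$, which contains $\mathcal K_1$. Its leading coefficient $X$ does not divide $\mathcal P$ when $p>0$, so $\mathcal P$ is irreducible. Let $\mathcal C$ be its compact Riemann surface. We have also shown that $W=\{|x|<1\}\subset\mathcal C$ is connected.

Now take $p$ so small that $m_1<\lambda_1$ and $\nu_3-2m_1>\sqrt{c_3}$. For $0<y\leq1$ put $H=Y+C\geq\nu_3-m_1$ and
\[
\Omega_y(X)=\frac{c_1}{X}+X+H+\frac{c_3}{X+H}+\lambda_2y-\Lambda .
\]
This function is strictly convex on $X>0$ and tends to $+\infty$ at both ends. Since $\Omega_y'(m_1)<1-\lambda_1/m_1<0$, its minimum is attained to the right of $m_1$. The minimum value is analytic in $y$. It is negative at $y=1$, because $\Omega_1(m_1)=0$, and it is positive for small $y$. Hence it changes sign at some $y_*\in(0,1)$, where $\Omega_{y_*}$ has a double root $X_*>m_1$.

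The function $T+c_3/T$ increases for $T>\sqrt{c_3}$, and $H-m_1>\sqrt{c_3}$. It follows that $\Omega_{y_*}(-m_1)<\Omega_{y_*}(X_*)=0$. As $\Omega_{y_*}(X)\to+\infty$ when $X\downarrow-H$, the third root $X_{**}$ lies in $(-H,-m_1)$. Both $(X_*,y_*)$ and $(X_{**},y_*)$ therefore belong to $W$.

The two roots near $X_*$ are real on one side of $y_*$ and non-real on the other. So the discriminant of the cubic in $X$ has a zero of odd order at $y_*$. This has two consequences:
\begin{itemize}
\item $X$ is not a meromorphic function of $y$ near $(X_*,y_*)$;
\item the discriminant is not a square in the field $\mathcal M$ of meromorphic functions on $W$, because $y-y_*$ is a local coordinate at $(X_{**},y_*)$.
\end{itemize}
Near $(X_*,y_*)$ we have $|x|,|y|<1$ and $|T|>\sqrt{c_3}$, so (\ref{FF}) holds there. Continuing $F_2(y)$ as $F_1-h$ embeds $\mathcal K_2$ in $\mathcal M$.

If the cubic in $X$ were reducible over $\mathcal K_2$, it would have a root in $\mathcal K_2$. By the first consequence, this root differs from $X\in\mathcal M$. All three roots would then lie in $\mathcal M$, contrary to the second.
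\end{proof}

Let $I_1$ be the set of all differential polynomials over $\C(x)$ that vanish at $F_1$. Define $I_2$ over $\C(y)$ in the same way for $F_2$. The next lemma shows that (\ref{FF}) transports solutions on every sheet of the curve, including those without probabilistic meaning.

\begin{lemma}\label{tr}
Let $p$ be as in Lemma \ref{irr}, and let $x$ and $y$ be unramified at $P\in\mathcal C$. Let $f_1,f_2$ be meromorphic germs at $x(P)$, $y(P)$ with $f_1(x)-f_2(y)=h$ near $P$. Then $f_1$ is a zero of $I_1$ if and only if $f_2$ is a zero of $I_2$.
\end{lemma}
\begin{proof}
Take $R\in I_2$. Replace its unknown by $u-h$, and $d/dy$ by $(dx/dy)\,d/dx$. The result is a differential polynomial in $u$ over the function field of $\mathcal C$. Write it as $R_0+YR_1+Y^2R_2$, where the $R_j$ have coefficients in $\C(x)$.

By (\ref{FF}) this polynomial vanishes at $F_1$. Since $1,Y,Y^2$ are linearly independent over $\mathcal K_1$, each $R_j$ belongs to $I_1$. So if $f_1$ is a zero of $I_1$, then $R$ vanishes at $f_2$. The converse follows in the same way from the independence of $1,X,X^2$ over $\mathcal K_2$.
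\end{proof}

\subsection{Closed chains of zeros of the kernel}
Let $\mathcal Z$ be the set of meromorphic germs at $X=\infty$, that is at $x=0$, which are zeros of $I_1$. It contains $F_1$. We say that a map $\gamma f=f\circ\sigma+g$ on germs has \emph{type} $(\alpha,\delta)$ if the germs $\sigma$ and $g$ satisfy
\[
\sigma(X)=X+\alpha+O(X^{-1}),\qquad g(X)=\text{const}+\delta X^{-1}+O(X^{-2}).
\]
Maps of this form, with $\alpha$ and $\delta$ arbitrary, constitute a group.

\begin{lemma}\label{comm}
Suppose that $\mathcal Z$ is permuted by maps $\gamma_1,\gamma_2$ of types $(\alpha_1,\delta_1)$, $(\alpha_2,\delta_2)$, with $\alpha_1\neq0$ and $\alpha_1\delta_2\neq\alpha_2\delta_1$. Then $F_1$ is not DA.
\end{lemma}
\begin{proof}
Say that $\gamma$ has \emph{level} $n\geq2$ if $\sigma=X+O(X^{-n})$ and $g=cX^{-n}+O(X^{-n-1})$ with $c\neq0$. For any $\gamma$ in the group, the substitutions in $\gamma_1\gamma$ and $\gamma\gamma_1$ differ by $\sigma\circ\sigma_1-\sigma_1\circ\sigma$. Their additive terms differ by $(g\circ\sigma_1-g)-(g_1\circ\sigma-g_1)$.

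For $\gamma=\gamma_2$ these differences are
\[
O(X^{-2})\quad\text{and}\quad(\alpha_2\delta_1-\alpha_1\delta_2)X^{-2}+O(X^{-3}).
\]
For $\gamma$ of level $n$ they are
\[
O(X^{-n-1})\quad\text{and}\quad-nc\alpha_1X^{-n-1}+O(X^{-n-2}).
\]
So the commutator $(\gamma\gamma_1)^{-1}\gamma_1\gamma$ has level $2$ in the first case and level $n+1$ in the second. We obtain maps of every level that preserve $\mathcal Z$. Since $dF_1/dX=O(X^{-2})$, applying them to $F_1$ gives, for every $n\geq2$, an element $F_1+f_n\in\mathcal Z$ such that $f_n$ has a zero of exact order $n$ at $x=0$.

We finish with Hurwitz's argument \cite{hur}. Suppose that $I_1\neq0$, and take a nonzero $R\in I_1$ of least degree in $u,\vartheta u,\vartheta^2u,\dots$, where $\vartheta=x\,d/dx$. Its partial derivatives at $F_1$ are Laurent series $r_j$, not all zero by minimality. Let $l$ be the least of their orders. Then
\[
0=R(F_1+f_n)=\sum_jr_j\,\vartheta^jf_n+O(x^{2n-l'}),
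\]
where $l'$ does not depend on $n$. The coefficient of $x^{n+l}$ in the sum is the leading coefficient of $f_n$ times a fixed nonzero polynomial in $n$. This is a contradiction for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prio}]
Let $T_+>T_->0$ be the roots of $T^2-\Lambda T+c_3$, and put $\Delta=T_+-T_-$. The implicit function theorem, applied to (\ref{curve}), gives four points of $\mathcal C$ at which $x$ and $y$ are unramified:
\[
\renewcommand{\arraystretch}{2}
\begin{array}{lll}
P_\pm\ (X\to\infty):&Y=-X+T_\pm-C\mp\dfrac{(c_1-c_2)T_\pm}{\Delta X}+O(X^{-2}),&h=\dfrac{T_\pm-\nu_3}{X}+O(X^{-2}),\\
P_1\ (X\to\infty):&-c_2/Y=X+C-\Lambda+O(X^{-1}),&h=\dfrac{1-\nu_2/X}{p_2}+O(X^{-2}),\\
P_2\ (Y\to\infty):&-c_1/X=Y+C-\Lambda+O(Y^{-1}),&h=-\dfrac{1-\nu_1/Y}{p_1}+O(Y^{-2}).
\end{array}
\]
For large $X$, take $(X,Y)$ near $P_+$, and then $(\sigma_1(X),Y)$ near $P_-$. By Lemma \ref{tr}, the map $\gamma_1f=f\circ\sigma_1+h(X,Y)-h(\sigma_1(X),Y)$ permutes $\mathcal Z$. The table gives
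\begin{equation}\label{s1}
\sigma_1(X)=X-\Delta+\frac{(c_1-c_2)\Lambda}{\Delta X}+O(X^{-2}),\qquad(\alpha_1,\delta_1)=(-\Delta,\Delta).
\end{equation}

\emph{Case 1: $\nu_1\neq\nu_2$.} For small $p>0$ we have $C\neq0$ and $\tau\neq0$. There is a fifth unramified point $P_0$ at $X=Y=0$, where
\[
-\frac{c_2}{Y}=\frac{c_1}{X}+C+\frac{c_3}{C}-\Lambda+O(X),\qquad h=\frac m\tau+\frac{m_1m_2(\lambda_1+\lambda_2)}{c_1\tau^2}X+O(X^2).
\]
Take in succession $(X,Y)$ near $P_+$, $(X',Y)$ near $P_2$, $(X',Y')$ near $P_0$, and $(X'',Y')$ near $P_1$. By Lemma \ref{tr}, $\mathcal Z$ is permuted by
\begin{equation}\label{four}
f\mapsto f(X'')+h(X,Y)-h(X',Y)+h(X',Y')-h(X'',Y').
\end{equation}
We find $c_1/X'=X+T_-+O(X^{-1})$. Hence this map has type
\[
\alpha_2=T_-+\frac{c_3}{C},\qquad\delta_2=T_+-\nu_3+\frac{\nu_1}{p_1}+\frac{\nu_2}{p_2}+\frac{m_1m_2(\lambda_1+\lambda_2)}{\tau^2}.
\]
By (\ref{s1}), $\alpha_1\delta_2-\alpha_2\delta_1=-\Delta(\alpha_2+\delta_2)$. The sum $\alpha_2+\delta_2$ is a rational function of $p$ whose value at $p=\infty$ is $\Lambda-\nu_3>0$. It is therefore nonzero for all small $p>0$, and Lemma \ref{comm} applies.

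\emph{Case 2: $\nu_1=\nu_2=\nu_3$.} Now $C=\tau=0$, and the curve has a node at $X=Y=0$. The slopes $\kappa=Y/X$ of its two branches solve $c_1\kappa^2+(c_1+c_2+c_3)\kappa+c_2=0$, so they are distinct and negative. Let $P_0$ be either branch. Both $x$ and $y$ are unramified there, and $h$ has a simple pole.

The map (\ref{four}) is now $\gamma_0f=f\circ\sigma_0+g_0$, with $\sigma_0=aX+O(1)$, $g_0=bX+O(1)$ and $ab\neq0$. The conjugate $\gamma_2=\gamma_0^{-1}\gamma_1\gamma_0$ has substitution $\sigma_0\circ\sigma_1\circ\sigma_0^{-1}$ and additive term $(g_0\circ\sigma_1-g_0+g_1)\circ\sigma_0^{-1}$. By (\ref{s1}), its type is
\[
\alpha_2=a\alpha_1,\qquad\delta_2=a\bigl(\delta_1+b(c_1-c_2)\Lambda/\Delta\bigr).
\]
For small $p$ we have $c_1<c_2$, so Lemma \ref{comm} applies again.
\end{proof}

\section{Reduction to a boundary value problem in heavy traffic}\label{ht}
To treat prescribed weights and mean queue lengths, we let the load tend to one while two queues are critically balanced. This section solves the limiting equation.

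Let $\Sigma=(\sigma_{jk})$ be a positive definite $2\times2$ matrix, let $0<d<1$, and put
\[
\Gamma(\theta)=d\theta_1+(1-d)\theta_2+\tfrac12\sum_{j,k}\sigma_{jk}\theta_j\theta_k .
\]
Write $\sigma_k=\sqrt{\sigma_{kk}}$ and $\sigma^2=\sigma_{11}+2\sigma_{12}+\sigma_{22}$, and define
\begin{equation}\label{beta}
\beta=\arccos\Bigl(-\frac{\sigma_{12}}{\sigma_1\sigma_2}\Bigr),\qquad\chi=\arg(\sigma_2-\sigma_1e^{-i\beta})\in(0,\pi-\beta),\qquad\omega_1=\pi-\beta-2\chi .
\end{equation}
These three angles do not depend on $d$. Define $\omega_0\in(0,\beta)$ by
\[
\frac{d}{1-d}=\frac{\sigma_1\sin(\beta-\omega_0)}{\sigma_2\sin\omega_0}.
\]
We call $d$ \emph{admissible} if $\beta-\pi/2<\omega_0<\pi/2$. The admissible values form a non-empty open interval. Finally, let
\[
J(x)=\int_0^\infty\frac{t\sinh xt}{\sinh\beta t\,\sinh\pi t}\,dt,\qquad|\mathrm{Re}\,x|<\pi+\beta .
\]
Up to normalization, $J$ is the second logarithmic derivative of the double sine function. We will use the classical integral
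\begin{equation}\label{tan}
2\int_0^\infty\frac{\sinh xt}{\sinh\pi t}\,dt=\tan\frac x2,\qquad|\mathrm{Re}\,x|<\pi .
\end{equation}
Differentiating it gives $J(x+\beta)-J(x-\beta)=\frac12\cos^{-2}(x/2)$, and this relation continues $J$ meromorphically to $\C$. The next lemma is an instance of the standard extension of H\"older's theorem on the Gamma function \cite{hs}. We include its short proof.

\begin{lemma}\label{hol}
If $\beta/\pi\notin\mathbb Q$, every non-empty finite sum $f(x)=\sum_jJ(x+x_j)$ is differentially transcendental.
\end{lemma}
\begin{proof}
We have $f(x+2\beta)=f(x)+b(x)$, where $b\in\mathbb K=\C(e^{ix})$ is a sum of translates of $\frac12\cos^{-2}(x/2)$. If $f$ is DA, then $f,\dots,f^{(n)}$ are algebraically dependent over $\mathbb K$ for some $n$. Take a monic relation $R(u_0,\dots,u_n)$ whose leading monomial, in a graded order, is as small as possible.

Shift the coefficients of $R$ by $2\beta$ and replace each $u_j$ by $u_j+b^{(j)}$. This gives a relation with the same leading term, which must equal $R$. All iterated partial derivatives of $R$ inherit this invariance, and one of them has degree exactly one, say $\sum_jr_ju_j-g$. Its coefficients $r_j\in\mathbb K$ are $2\beta$-periodic, hence constant, and
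\[
\sum_jr_jb^{(j)}(x)=g(x+2\beta)-g(x).
\]
Let $j$ be maximal with $r_j\neq0$. On each side, add up the coefficients of $(x-x_0)^{-j-2}$ over all poles $x_0$ modulo $2\pi$. The right side gives zero. On the left, every translate makes the same nonzero contribution. This is a contradiction.
\end{proof}

\begin{proposition}\label{bvp}
Let $d$ be admissible, and let $\Phi(\theta)=\E e^{-\theta\cdot Z}$ for a random vector $Z\geq0$ with finite mean. Suppose that on $\{\mathrm{Re}\,\theta_1\geq0,\ \mathrm{Re}\,\theta_2\geq0,\ \theta_1\neq\theta_2\}$ the function
\[
R(\theta_1,\theta_2)=\frac{\theta_1-\Gamma(\theta)\Phi(\theta)}{\theta_1-\theta_2}
\]
is a pointwise limit of functions of the form $f(\theta_1)+g(\theta_2)$. Then
\begin{equation}\label{mean}
\E Z_1=\frac{\sigma_{11}}{2d}-\frac{\det\Sigma}{\sigma^2\,d(1-d)}\bigl[J(\omega_1)+J(2\omega_0-\omega_1)\bigr].
\end{equation}
If $\beta/\pi\notin\mathbb Q$, then $\Phi(\theta_1,0)$ is differentially transcendental in $\theta_1$, and the right side of (\ref{mean}) is differentially transcendental in $d$.
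\end{proposition}
\begin{proof}
Put $u_1(\theta)=(d+\frac12\sigma_{11}\theta)\Phi(\theta,0)$ and $u_2(\theta)=(1-d+\frac12\sigma_{22}\theta)\Phi(0,\theta)$. Let $\theta_1,\theta_2$ be distinct and nonzero. By hypothesis, $R(\theta_1,\theta_2)=R(\theta_1,t)+R(0,\theta_2)-R(0,t)$ for small $t>0$. Letting $t\to0$ gives
\begin{equation}\label{split}
R(\theta_1,\theta_2)=d-u_1(\theta_1)+u_2(\theta_2).
\end{equation}
With $\varrho=(1-d)/(\sigma_2\sin\beta\sin\omega_0)$, the curve $\Gamma=0$ is parametrized by
\[
\theta_1(\omega)=\frac{\varrho}{\sigma_1}(\cos\omega-\cos\omega_0),\qquad\theta_2(\omega)=\frac{\varrho}{\sigma_2}\bigl(\cos(\omega-\beta)-\cos(\omega_0-\beta)\bigr).
\]
Along it, $\theta_1-\theta_2=\frac{\varrho\sigma}{\sigma_1\sigma_2}(\cos(\omega+\chi)-\cos(\omega_0+\chi))$.

Since $d$ is admissible, $\mathrm{Re}\,\theta_1\geq0$ on the strip $|\mathrm{Re}\,\omega|\leq\omega_0$, and $\mathrm{Re}\,\theta_2\geq0$ on the strip $|\mathrm{Re}\,\omega-\beta|\leq\beta-\omega_0$. The inequalities are strict in the interiors. On the common line $\mathrm{Re}\,\omega=\omega_0$, (\ref{split}) becomes the boundary condition
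\begin{equation}\label{jump}
u_1(\theta_1(\omega))-u_2(\theta_2(\omega))=\text{const}+c\tan\frac{q-\omega}{2},
\end{equation}
where $c=\sqrt{\det\Sigma}/\sigma^2$ and $q=\pi-\omega_0-2\chi$. Note that $-\pi<q-\beta<q<\pi$. Hence
\[
U_1(\omega)=-2c\int_0^\infty\frac{\cosh(q-\beta)t\,\cosh\omega t-1}{\sinh\beta t\,\sinh\pi t}\,dt,\qquad
U_2(\omega)=-2c\int_0^\infty\frac{\cosh qt\,\cosh(\omega-\beta)t-1}{\sinh\beta t\,\sinh\pi t}\,dt
\]
are analytic and $O(1+|\omega|^2)$ on the respective strips. The second numerator minus the first equals $\sinh(q-\omega)t\,\sinh\beta t$. By (\ref{tan}), $U_1-U_2=c\tan((q-\omega)/2)$ on the common line.

By (\ref{jump}) and Morera's theorem, $u_1\circ\theta_1-U_1$ and $u_2\circ\theta_2-U_2+\text{const}$ form a single analytic function. It is even about $0$ and about $\beta$, so it extends to an entire function of period $2\beta$. It is $O(e^{|\mathrm{Im}\,\omega|})$ because $|\Phi|\leq1$. As $\pi/\beta>1$, it is constant. Therefore
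\begin{equation}\label{der}
\frac{d}{d\omega}u_1(\theta_1(\omega))=-c\bigl[J(\omega+q-\beta)+J(\omega-q+\beta)\bigr].
\end{equation}
Let $\omega\uparrow\omega_0$. Using $u_1'(0)=\frac12\sigma_{11}-d\,\E Z_1$ and $\theta_1'(\omega_0)=-(1-d)/\sqrt{\det\Sigma}$, we obtain (\ref{mean}).

The last assertion follows from Lemma \ref{hol}, applied to (\ref{der}) and to (\ref{mean}), because $\theta_1$ is an elementary function of $\omega$ and $d$ is an elementary function of $\omega_0$.
\end{proof}

To pass a differential equation in the weight to the limit, we need bounds for complex weights. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{bd}
Consider chains as in Section \ref{model}, indexed by $\varepsilon\downarrow0$, with weights in a fixed compact subset of $(0,\infty)^N$ and with a uniformly bounded exponential moment of the $A_k$. Suppose that $v=v(\varepsilon)$ tends to a positive vector, that $v\cdot(\E A_k-e_k)=-\varepsilon$ for all $k\geq1$, and that $v\cdot\E A_0$ is bounded away from zero. Then there are $\eta,c>0$ such that, for small $\varepsilon$:
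\begin{enumerate}
\item[(i)] $\E e^{\eta\varepsilon v\cdot Q}$ is uniformly bounded;
\item[(ii)] $\varepsilon\E Q_1$ extends analytically, with a uniform bound, to complex $w_1$ within distance $c\varepsilon$ of these weights.
\end{enumerate}
\end{lemma}

\section{Performance metrics}\label{perf}
\subsection{The case of three or more queues with prescribed weights}
\begin{theorem}\label{t2}
Consider $N\geq3$ coupled processors with any positive service rates and any positive weights. For almost all $(\lambda_1,\dots,\lambda_N)$ with $\sum_k\rho_k<1$, the following hold for every $k$.
\begin{enumerate}
\item[(a)] The function $z\mapsto\E z^{Q_k}$ is differentially transcendental.
\item[(b)] With the other weights held fixed, $w_k\mapsto\E Q_k$ is differentially transcendental.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that (a), respectively (b), fails for $k=1$. By Lemmas \ref{an} and \ref{cl}, the functions $\theta\mapsto\E e^{-\theta Q_1}$, respectively $p\mapsto\E Q_1$ with $p=w_1/(w_1+w_2)$, lie in a single $\mathcal D_L$ for all stable arrival rates. Letting $\lambda_4,\dots,\lambda_N\to0$, we may assume that $N=3$.

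\emph{Scaling.} Let $p_1^*,p_2^*$ be the values of $p_1,p_2$ for the given weights. Fix $0<\rho_3<w_3/(w_1+w_2+w_3)$, put $r=1-\rho_3$, and define $\Sigma$ by
\[
\tfrac12\sum_{j,k}\sigma_{jk}\theta_j\theta_k=r\Bigl(\frac{p_1^*\theta_1^2}{\nu_1}+\frac{p_2^*\theta_2^2}{\nu_2}\Bigr)+\frac{\rho_3}{\nu_3}(p_1^*\theta_1+p_2^*\theta_2)^2 .
\]
The correlation coefficient of $\Sigma$ is positive, continuous in $\rho_3$, and tends to zero with $\rho_3$. We can therefore choose $\rho_3$ so that $\beta/\pi\notin\mathbb Q$.

Fix an admissible $d$, and let $\varepsilon\downarrow0$ with
\[
rp_1-\rho_1=\varepsilon d,\qquad rp_2-\rho_2=\varepsilon(1-d).
\]
For (a) we keep $p_1=p_1^*$. For (b) we take $\rho_1=rp_1^*$, $\rho_2=rp_2^*-\varepsilon$ and $p_1=p_1^*+\varepsilon d/r$, so that the rates do not depend on $d$. In both cases $\pi_0=\varepsilon$, and Lemma \ref{bd} applies to the chain uniformized at a fixed rate $u$, with $v_k=u/\nu_k$.

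Put $Z_k^\varepsilon=\varepsilon Q_k/\nu_k$, and in (\ref{red}) take $z_k=e^{-\varepsilon\theta_k/\nu_k}$ for $k=1,2$. By (\ref{T}),
\[
\lambda_1(1-x)+\lambda_2(1-y)=r\psi+\rho_3\psi^2/\nu_3+O(\psi^3).
\]
Expanding in $\varepsilon$, we obtain
\begin{equation}\label{exp}
\begin{gathered}
rK=\varepsilon^2\Gamma(\theta)+o(\varepsilon^2),\qquad t_1-t_2=\varepsilon(\theta_1-\theta_2)+O(\varepsilon^2),\\
\psi\pi_0=\varepsilon^2(p_1^*\theta_1+p_2^*\theta_2)+o(\varepsilon^2).
\end{gathered}
\end{equation}

\emph{Removing $z_3$.} By the choice of $\rho_3$, queue 3 is dominated by a fixed stable M/M/1 queue, so $\E Q_3^2$ is bounded. Also $|z_3|\leq1$ and $z_3=1+O(\varepsilon)$. Replacing $z_3$ by $1$ therefore changes $\Pi_1+\Pi_2$ by $O(\varepsilon)$. By the Cauchy--Schwarz inequality, it changes $B_1$ by $O(\varepsilon P(Q_2=0)^{1/2})$ and $B_2$ by $O(\varepsilon P(Q_1=0)^{1/2})$.

We claim that these two probabilities tend to zero. By (\ref{red}) and (\ref{exp}), $p_2B_1(x,1)-p_1B_2(y,1)=O(\varepsilon)$ whenever $\theta_1\neq\theta_2$. Compare $\theta=(0,2)$ with $\theta=(1,2)$. Since $q_1(n)$ is bounded below when $n_1>0$, we get
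\[
\E\bigl[1-e^{-Z_1^\varepsilon-Z_2^\varepsilon};\,Q_2=0\bigr]=O(\varepsilon).
\]
On the other hand, evaluate (\ref{cp}) at the point where $t_1=t_2=t_3=\varepsilon t$, with $t>0$. This gives
\[
\E\prod_{k=1}^3(1+\varepsilon t/\nu_k)^{-Q_k}=\frac{\varepsilon}{1-\sum_k\lambda_k/(\nu_k+\varepsilon t)}\longrightarrow\frac{1}{1+t\sum_k\rho_k/\nu_k},
\]
where the last expression uses the limiting loads. So $Z_1^\varepsilon+Z_2^\varepsilon$ has an exponential limit law, which has no atom at zero. It follows that $P(Q_2=0)\to0$, and likewise $P(Q_1=0)\to0$. Thus replacing $z_3$ by $1$ changes $B_1$ and $B_2$ by $o(\varepsilon)$.

\emph{The limit.} At $z_3=1$, the function $(\Pi_1+\Pi_2)/r$ is the Laplace transform of a measure of mass $1-\varepsilon/r$. These measures have a uniformly bounded exponential moment. Along a subsequence the transforms converge to the transform $\Phi$ of a probability law with finite mean. By (\ref{red}) and (\ref{exp}), for $\theta_1\neq\theta_2$,
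\[
\frac{p_2B_1(x,1)-p_1B_2(y,1)}{\varepsilon}\longrightarrow R(\theta_1,\theta_2)-p_2^* .
\]
Hence Proposition \ref{bvp} applies. By (\ref{B}), $\Pi_1=p_1(\Pi_1+\Pi_2)+o(1)$. So (\ref{marg}) shows that $\E e^{-\theta_1Z_1^\varepsilon}\to\Phi(\theta_1,0)$, locally uniformly in $\mathrm{Re}\,\theta_1>0$.

In case (a) we conclude that $\Phi(\theta_1,0)\in\mathcal D_L$, contrary to Proposition \ref{bvp}.

In case (b), every subsequential limit has mean (\ref{mean}). By uniform integrability, $\E Z_1^\varepsilon$ converges to (\ref{mean}) for every admissible $d$. By Lemma \ref{bd}(ii) and Vitali's theorem, the convergence is locally uniform in a complex neighbourhood of the admissible interval. Since $d$ is an affine function of $p$, the limit lies in $\mathcal D_L$. This again contradicts Proposition \ref{bvp}.
\end{proof}

For fixed $\mu$, the change of parameters (\ref{dict}) is a diffeomorphism onto an open set. By Fubini's theorem, both conclusions therefore hold for the exponential retrial system with single arrivals and $N\geq3$ orbits, for almost all stable parameters.

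\subsection{The case of two orbits with structured batch arrivals}
We now consider the model of \cite{dim18}. By (\ref{ak}), the entries of $M$ are positive and increase from $0$ to $\infty$ with $\lambda$. The system is thus stable for $\lambda<\lambda_c$, where $\lambda_c$ is the rate at which $M$ has spectral radius one.

At $\lambda=\lambda_c$ there is a unique weight for which the jump of the chain from an interior state has mean zero. Let $\Sigma_0$ be the covariance matrix of this jump. It is positive definite, because the jumps $-e_1$ and $-e_2$ have positive probability. Let $\beta$ be its angle, as in (\ref{beta}).

\begin{theorem}\label{t3}
Consider the two-orbit system, with batch sizes and service times having a finite exponential moment. Suppose that $\beta/\pi\notin\mathbb Q$. Then, for all but countably many $\lambda\in(0,\lambda_c)$, the mean orbit lengths $\E Q_1$, $\E Q_2$ at departure epochs are differentially transcendental functions of $\xi$. The same is true of their power series at $\xi=0$.

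For given batch law, selection rule, retrial rates and mean service time, the condition on $\beta$ holds for all but countably many values of $\mathrm{Var}\,S$.
\end{theorem}
\begin{proof}
By Lemma \ref{an} the means are analytic on a neighbourhood of $[0,1]$, so the statements about the functions and about their series are equivalent. By symmetry we consider only $\E Q_1$. We use the variable $p=w_1/(w_1+w_2)$, which is a M\"obius function of $\xi$. If the first assertion fails, then $p\mapsto\E Q_1$ lies in a single $\mathcal D_L$ for all $\lambda<\lambda_c$.

Let $\lambda\uparrow\lambda_c$, and put
\[
\varepsilon=\det(I-M),\qquad v=(1-M_{22}+M_{12},\ 1-M_{11}+M_{21}),\qquad\kappa_1=v_2M_{12},\quad\kappa_2=v_1M_{21}.
\]
Then $\varepsilon\to0$, $v$ has a positive limit, and $(I-M)v=(\varepsilon,\varepsilon)$. So Lemma \ref{bd} applies.

Multiply the $k$th coordinate by $v_k$. The mean jump is then $(-\varepsilon-\kappa_1,\kappa_1)$ when orbit 1 is selected, and $(\kappa_2,-\varepsilon-\kappa_2)$ when orbit 2 is selected. For
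\[
p=\frac{\kappa_2+\varepsilon d}{\kappa_1+\kappa_2+\varepsilon},
\]
the interior jump has mean $-\varepsilon(d,1-d)$. Its covariance tends to a matrix $\Sigma$ that is a diagonal rescaling of $\Sigma_0$, and so has the same angle $\beta$.

With $B_1=\Pi_1(z_1,0)$ and $B_2=\Pi_2(0,z_2)$, equation (\ref{bal}) reads
\[
\bigl(pD_1+(1-p)D_2\bigr)(\Pi-\pi_0)+(D_1-D_2)\bigl((1-p)B_1-pB_2\bigr)+D_0\pi_0=0 .
\]
Put $z_k=e^{-\varepsilon v_k\theta_k}$. Stationarity of $\E[v\cdot Q]$ gives $\pi_0=\varepsilon/(\varepsilon+v\cdot\E A_0)$. Hence, for a constant $c\in[0,1]$,
\begin{gather*}
pD_1+(1-p)D_2=\varepsilon^2\Gamma(\theta)+o(\varepsilon^2),\qquad D_1-D_2=\varepsilon(\kappa_1+\kappa_2)(\theta_1-\theta_2)+O(\varepsilon^2),\\
D_0\pi_0=-\varepsilon^2\bigl(c\theta_1+(1-c)\theta_2\bigr)+o(\varepsilon^2).
\end{gather*}
Let $\Phi$ be the transform of any subsequential limit of $\varepsilon(v_1Q_1,v_2Q_2)$. Along that subsequence, $(\kappa_1+\kappa_2)((1-p)B_1-pB_2)/\varepsilon$ tends to $R-(1-c)$ for $\theta_1\neq\theta_2$. By Proposition \ref{bvp} and uniform integrability, $\varepsilon v_1\E Q_1$ converges to (\ref{mean}) for every admissible $d$. As before, Vitali's theorem puts this limit in $\mathcal D_L$, a contradiction.

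Finally, $M$ depends on $S$ only through $\bar b$. Thus $\Sigma_0=\Sigma_1+\lambda_c^2\,\mathrm{Var}(S)\,\bar g\bar g^{\top}$, where $\lambda_c$ and $\Sigma_1$ do not depend on $\mathrm{Var}\,S$. It follows that $\cos^2\beta$ is a rational function of $\mathrm{Var}\,S$. It is less than one and tends to one at infinity, so it takes each value only finitely often.
\end{proof}

\section{Special cases}\label{spec}
\paragraph{Two exponential queues.}
For comparison, we recall why the classical case \cite{fi,kmm,dim17} is DA. Here $\psi=s$ in (\ref{red}). Let $x(t)$ and $y(t)$ be the busy period transforms of the M/M/1 queues with rates $(\lambda_1,m_1)$ and $(\lambda_2,m_2)$. For imaginary $t$, the pair $(x(t),y(-t))$ is a zero of $K$. So $F_1(x(t))-F_2(y(-t))$ is algebraic on each half of the imaginary axis. The two terms are analytic in opposite half-planes and vanish at infinity, and Cauchy's formula expresses each as an integral of an algebraic function. The restriction $N\geq3$ in Theorem \ref{t1} is therefore necessary.

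\paragraph{Two orbits with single arrivals.}
At the critical rates, the off-diagonal entry of $\Sigma_0$ is $\lambda_1\lambda_2(\mathrm{Var}\,S-\bar b^2)$. For exponential service this gives $\beta=\pi/2$, so the solvable case is one of the exceptions in Theorem \ref{t3}.

\paragraph{Two orbits with structured batches and exponential service.}
Let each batch consist of one job of each type, either of which takes an idle server with probability $1/2$. Take $\mu=4$ and $\mu_1^*=\mu_2^*=3$. Then $\lambda_c=1$, and $\Sigma_0$ has diagonal entries $3/4$ and off-diagonal entries $1/4$. So $2\cos\beta=-2/3$, which is not an algebraic integer, and $\beta/\pi$ is irrational. By Theorem \ref{t3}, the power series of the mean orbit length is differentially transcendental for all but countably many $\lambda\in(0,1)$.

\section{Conclusion}
We have shown that the exact solution of two exponential weighted fair queues has no differentially algebraic counterpart for three or more queues with generic parameters. This applies to a single marginal distribution, and even to a mean queue length as a function of its weight. Under an irrationality condition, structured batches or general service times have the same effect on the means with only two orbits. In particular, the series in the weight computed in \cite{dim18} then satisfy no algebraic differential equation, apart from countably many arrival rates.

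Two questions remain open. The first is whether the exceptional parameter sets in Theorems \ref{t1} and \ref{t2} are empty, the fully symmetric system being the natural test case. The second is whether three queues admit an integral representation in terms of functions, such as $J$, that lie outside the differentially algebraic class.

\appendix
\section{On the analyticity of the stationary distribution}\label{app}
Let $\mathbf P$ be the transition kernel restricted to the nonzero states, acting on measures. Let $\mathbf a$ be the law of $A_0$ restricted to these states. When the mean return time to $0$ is finite, the stationary law is
\begin{equation}\label{cyc}
\pi_0\Bigl(\delta_0+\sum_{j\geq0}\mathbf a\mathbf P^j\Bigr).
\end{equation}

\begin{proof}[Proof of Lemma \ref{an}]
Take $v>0$ with $Mv<v$. For small $\eta>0$ we have $\E e^{\eta v\cdot(A_k-e_k)}<1$ for all $k\geq1$. Hence $\|\mathbf P\|<1$ on $\ell^1(e^{\eta v\cdot n})$. The state $0$ is thus reached in finite mean time from every state, and (\ref{cyc}) is the unique stationary law.

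The operator $\mathbf P$ is a bounded bilinear function of the finitely many numbers $q_k(n)$ and of the series $a_k$, regarded as elements of the Banach algebra $\ell^1(e^{\eta v\cdot n})$. For coupled processors the $a_k$ are polynomials in the rates. For the retrial system, the norm of $b^*(\lambda-\lambda G)$ is at most $\E\exp((|\lambda|\,\|G\|-\mathrm{Re}\,\lambda)S)$. This is locally bounded for $\lambda$ near the given rate when $\eta$ is small, so the $a_k$ are analytic in $\lambda$.

The series in (\ref{cyc}) therefore converges uniformly on a complex neighbourhood of the given parameters. Its sum is analytic, and so is the normalizing constant $\pi_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{bd}]
There is a constant $C$ such that
\[
\E e^{\eta\varepsilon v\cdot(A_k-e_k)}\leq1-\eta\varepsilon^2+C\eta^2\varepsilon^2\leq1-\eta\varepsilon^2/2
\]
for a sufficiently small fixed $\eta$. Put $V(n)=e^{\eta\varepsilon v\cdot n}-1$. It follows that $\E V(n-e_k+A_k)\leq(1-\eta\varepsilon^2/2)V(n)$ whenever $n_k>0$.

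Let $w_1$ be complex, within $c\varepsilon$ of its real range. The numbers $q_k(n)$ with $n_k>0$ add up to one, have real parts bounded below, and have imaginary parts $O(c\varepsilon)$. So $\sum_k|q_k(n)|\leq1+O(c^2\varepsilon^2)$. For small $c$, the norm of $\mathbf P$ on $\ell^1(V)$ is at most $1-\eta\varepsilon^2/4$.

The norm of $\mathbf a$ in this space is $O(\varepsilon)$. For real weights, stationarity of $\E[v\cdot Q]$ gives $\pi_0=\varepsilon/(\varepsilon+v\cdot\E A_0)=O(\varepsilon)$, which does not depend on the weights. Hence $\pi_0\sum_j\mathbf a\mathbf P^j$ is analytic in $w_1$, with norm $O(\varepsilon\cdot\varepsilon\cdot\varepsilon^{-2})=O(1)$. This proves (i), and (ii) follows because $\eta\varepsilon v_1n_1\leq V(n)$.
\end{proof}

\end{document}
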